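\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{Concentration and its failure for measure-valued solutions\\ of semilinear heat equations without an a priori bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Occupation measures turn a scalar reaction-diffusion equation into a linear equation on measures. Lebarb\'e, Flayac, Fourni\'e, Henrion and Korda proved that its solutions concentrate on the solution of the PDE when the state is restricted to a compact set. They added a dissipation identity in order to concentrate the time derivative as well. We study how far the restriction can be removed, for measures with finite moments of all orders and a polynomial reaction term $f(y)$ of degree $d\ge2$. We assume that a sufficiently regular solution exists and, in the counterexamples, that the domain and initial datum are regular. Without the dissipation identity, concentration of the state fails unless $d$ is odd and the leading coefficient is negative. For $f=y^3$, the means of the measure solutions are dense among all continuous functions with the prescribed initial and boundary values. With the identity, concentration holds for $d=2$ and for every odd $d$. For even $d\ge4$ and positive leading coefficient, it holds if the solution stays below the mean of the roots of $f$. It fails, even with all polynomial test functions, if the solution exceeds this mean somewhere at the final time. Nonpolynomial test functions restore concentration in that case, but not for an explicit cubic with variable coefficients.
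\end{abstract}

\section{Introduction}

The moment-sum-of-squares (SOS) approach to a nonlinear partial differential equation (PDE) replaces the unknown function by a measure on the space of its values and first derivatives \cite{KHL}. The PDE becomes a family of linear equations on this measure, which can be approximated by semidefinite programs. It is asked in \cite{KHL} when the linear formulation is equivalent to the PDE, and whether further linear constraints can close a \emph{relaxation gap}.

For variational problems, there is no gap under convexity assumptions \cite{HKKR}, or in codimension one when the problem is convex in the gradient \cite{KR}. Examples with a gap are given in \cite{KR,FT}. For evolution equations, the question is one of uniqueness among measure-valued solutions, as in \cite{DiPerna,BDS}. The closest work to ours is \cite{LFFHK}. It proves that \emph{energy measure-valued (emv) solutions} of a scalar semilinear heat equation concentrate on the weak solution $y^*$. The formulation there has one constraint more than that of \cite{KHL}, which we call the \emph{dissipation identity}. It is used only in the last step of the proof, to concentrate the time derivative.

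In \cite{LFFHK} the derivatives may be unbounded, but the state is confined to a compact set containing the range of $y^*$. This set supplies the one-sided Lipschitz constant on which the proof rests. To choose it, one needs a bound on the solution to be computed. The earlier paper \cite{control} on a cubic heat equation lets the state range over $\R$.

This paper studies what remains of the theorem of \cite{LFFHK} when the state ranges over $\R$ and all moments are finite. The table below shows whether the state concentrates, for $f(y)=c_dy^d+\dots+c_0$ with $d\ge2$, under Assumptions \ref{as:exist} and \ref{as:reg}. For even $d$ we normalize $c_d>0$ and denote by $y_c$ the mean of the complex roots of $f$. ``Renormalized'' means that the PDE is tested against all $C^1$ functions of the state whose derivative has polynomial growth.

\begin{center}\small
\begin{tabular}{lccc}
\toprule
 & renormalized, without & emv, with or without all & renormalized\\
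 & dissipation identity & polynomial test functions & emv\\
\midrule
$d$ odd, $c_d<0$ & yes & yes & yes\\
$d$ odd, $c_d>0$, or $d=2$ & no & yes & yes\\
$d\ge4$ even & no & yes if $y^*<y_c$ everywhere & yes\\
 & & no if $\max y^*(T,\cdot)>y_c$ & \\
\bottomrule
\end{tabular}
\end{center}

Thus the dissipation identity does much more than was asked of it in \cite{LFFHK}. For $f=y^3$, the formulation without it does not constrain the mean of the measure beyond its initial and boundary values, while the formulation with it is exact. The identity also has limits. For zero data, emv solutions concentrate when $f=y^4-y^3$ but not when $f=y^4+y^3$. The last column fails for a cubic with variable coefficients. As an application, the linear program stated in \cite{control} has optimal value zero for every $C^2$ initial datum vanishing at the boundary, whenever the cubic coefficient is positive and the zero control is admissible.

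To our knowledge these results are new, apart from the first row, which is essentially the argument of \cite{LFFHK}. The counterexamples differ from the known nonuniqueness of unbounded solutions in Lebesgue spaces \cite{HW,GHLL}, because a function whose first derivatives have finite moments of all orders is bounded. Instead, they place an exponentially small probability at very large values of the state. One of them also uses Stieltjes' weight with an indeterminate moment problem \cite{Stieltjes}. The positive result adapts Levine's concavity argument for blow-up \cite{Levine} to the relative energy, under a condition of Ambrosetti--Rabinowitz type \cite{AR}.

Sections \ref{sec:not} and \ref{sec:pb} fix the notation and the assumptions. Section \ref{sec:mv} defines the classes of solutions and states the four theorems. The concentration theorem is proved in Section \ref{sec:pos}, and the counterexamples are constructed in Section \ref{sec:neg}. Section \ref{sec:occ} draws the consequences for occupation measure relaxations, and Section \ref{sec:concl} concludes. Three supporting statements are proved in the appendices.

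\section{Notations}\label{sec:not}

Let $T>0$ and let $\Omega\subset\R^n$, $n\ge1$, be a bounded Lipschitz domain. We set
\[
Q=(0,T)\times\Omega,\qquad \Sigma=(\{0\}\times\overline\Omega)\cup([0,T]\times\partial\Omega),\qquad D=(\partial_t,\nabla),\qquad \cL=\partial_t-\Delta .
\]
The space $\cW$ consists of the functions $u$ such that $u$, $Du$ and $\nabla^2u$ belong to $L^p(Q)$ for every $p<\infty$. If $\partial\Omega$ is smooth, then $u$ and $\nabla u$ are continuous on $\overline Q$. The space $\cC$ consists of the functions $\beta\in C^1(\R)$ whose derivative has at most polynomial growth.

A Young measure $\mu$ is a measurable family $(\mu_{(t,x)})_{(t,x)\in Q}$ of probability measures in the variables $y\in\R$ and $z=(z_0,\bar z)\in\R\times\R^n$. We write $\av h$ for the function $(t,x)\mapsto\int h\ud\mu_{(t,x)}$. The positive constants $c,C$ may change from line to line.

\section{Problem formulation}\label{sec:pb}

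We consider the PDE
\begin{equation}\label{eq:pde}
\cL y=f(t,x,y)\ \text{ in }Q,\qquad y=y_0\ \text{ on }\Sigma .
\end{equation}
Here $y_0\in C(\overline\Omega)$ vanishes on $\partial\Omega$, and $f$ is a polynomial in $y$ with coefficients in $C^\infty(\overline Q)$. In Theorems \ref{th:pos}--\ref{th:even} the coefficients are constant, and we write
\[
f(y)=\sum_{k=0}^dc_ky^k,\qquad d\ge2,\quad c_d\ne0,\qquad y_c=-\frac{c_{d-1}}{d\,c_d}.
\]
When $d$ is even we suppose $c_d>0$, which can be arranged by changing $y$ into $-y$.

\begin{assumption}[Existence, as in \cite{LFFHK}]\label{as:exist}
For some $r\ge2$ with $r>n$, the PDE \eqref{eq:pde} has a weak solution $y^*\in H^1(0,T;W^{1,r}_0(\Omega))$.
\end{assumption}

This solution is unique and continuous on $\overline Q$, and $\partial_ty^*\in L^2(0,T;L^\infty(\Omega))$. The next assumption is needed only for the counterexamples.

\begin{assumption}[Regular data]\label{as:reg}
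The boundary $\partial\Omega$ is smooth and $y_0\in C^2(\overline\Omega)$.
\end{assumption}

Under both assumptions, $y^*\in\cW$ by the $L^p$ theory of the heat equation \cite[Chapter IV]{LSU}. We shall use the following standard perturbation result.

\begin{lemma}\label{lem:stab}
Let Assumption \ref{as:reg} hold and let $p>n+2$. Let $\hat y\in\cW$ equal $y_0$ on $\Sigma$, and set $h=\cL\hat y-f(\cdot,\hat y)$ and $L=\|\hat y\|_\infty+1$. There is a constant $C$, depending only on $Q$, $p$ and a bound for $|\partial_yf|$ on $Q\times[-L,L]$, with the following property. If $P\in C^\infty(\overline Q\times\R)$ and
\[
\eta:=\Bigl\|\sup_{|y|\le L}|P(\cdot,y)-h|\Bigr\|_{L^p(Q)}\le 1/C,
\]
then the problem
\begin{equation}\label{eq:u}
\cL u=f(\cdot,u)+P(\cdot,u)\ \text{ in }Q,\qquad u=y_0\ \text{ on }\Sigma
\end{equation}
has a solution $u\in\cW\cap C^\infty((0,T]\times\Omega)$ with $\|u-\hat y\|_\infty\le C\eta$. On each compact subset of $(0,T]\times\Omega$, $|\partial_tu|$ is bounded in terms of $L$ and the $C^1$ norms of $f$ and $P$ on $\overline Q\times[-L,L]$.
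\end{lemma}
\begin{proof}
See Appendix \ref{app:stab}.
\end{proof}

\section{Measure-valued solutions}\label{sec:mv}

We consider Young measures with finite moments of all orders, that is,
\begin{equation}\label{eq:mom}
\int_Q\av{(|y|+|z|)^k}\ud x\ud t<\infty\qquad\text{for all }k\in\mathbb N .
\end{equation}
The constraints of \cite{KHL,LFFHK} are the following identities between distributions:
\begin{gather}
D\av{\beta(y)}=\av{\beta'(y)z},\label{eq:ibp}\\
\av{\beta(y)(z_0-f)}+\av{\beta'(y)|\bar z|^2}=\operatorname{div}\av{\beta(y)\bar z},\label{eq:weak}\\
\frac12\frac{\mathrm d}{\mathrm dt}\int_\Omega\av{|\bar z|^2}\ud x+\int_\Omega\av{z_0(z_0-f)}\ud x=0 .\label{eq:diss}
\end{gather}
The last one is the dissipation identity. By \eqref{eq:mom}, \eqref{eq:ibp} and Jensen's inequality, $\av{\beta(y)}$ lies in every $W^{1,p}(Q)$ with $p<\infty$. In particular it is continuous on $\overline Q$.

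\begin{definition}[Classes of solutions]\label{def:sol}
A \emph{measure solution} is a Young measure that satisfies \eqref{eq:mom}, \eqref{eq:ibp} for all $\beta\in\cC$, \eqref{eq:weak} for $\beta(y)=1$ and $\beta(y)=y$, and
\begin{equation}\label{eq:data}
\av y=y_0,\qquad \av{y^2}=y_0^2\qquad\text{on }\Sigma .
\end{equation}
It is \emph{renormalized} if \eqref{eq:weak} holds for all $\beta\in\cC$. It is an \emph{emv solution} if \eqref{eq:diss} holds.
\end{definition}

Our emv solutions are those of \cite{LFFHK}, with two changes: the compact state set is replaced by $\R$, and all moments are finite instead of those of order $r$. We first state when the compact set can be dropped.

\begin{theorem}[Concentration without a bound]\label{th:pos}
Let Assumption \ref{as:exist} hold and let $\mu$ be an emv solution. Then $\mu_{(t,x)}=\delta_{(y^*(t,x),Dy^*(t,x))}$ almost everywhere in each of the following cases:
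\begin{enumerate}
\item[(i)] $d$ is odd or $d=2$;
\item[(ii)] $d\ge4$ is even and $y^*<y_c$ on $\overline Q$;
\item[(iii)] $\mu$ is renormalized.
\end{enumerate}
\end{theorem}

The next three theorems show the limits of this result. They concern, in turn, the dissipation identity, the condition in (ii), and the constancy of the coefficients.

\begin{theorem}[Failure without the dissipation identity]\label{th:nodiss}
Let Assumption \ref{as:reg} hold and let $c_d>0$. Let $\hat y\in C(\overline Q)$ equal $y_0$ on $\Sigma$. If $d$ is even, suppose also that $\hat y\in\cW$ and that $\cL\hat y-f(\hat y)$ is bounded and nonnegative. Then for every $\eta>0$ there is a renormalized measure solution such that
\[
\av{|y-\hat y|^{d-1}}\le\eta\quad\text{on }Q,
\]
and whose $y$-marginal is not a Dirac mass on a set of positive measure.
\end{theorem}

For odd $d$, the function $\hat y$ has no relation to the PDE beyond its values on $\Sigma$. For even $d$, the formulation cannot distinguish the equation from the inequality $\cL y\ge f(y)$. After the change of sign, this case includes the Fisher--KPP term $y-y^2$.

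\begin{theorem}[Failure in even degree]\label{th:even}
Let Assumptions \ref{as:exist} and \ref{as:reg} hold, let $d\ge4$ be even, and suppose that $\max_{\overline\Omega}y^*(T,\cdot)>y_c$. Then there are emv solutions that satisfy \eqref{eq:weak} for every polynomial $\beta$ and for which $\int_Q\av{y^{d+2}}$ is arbitrarily large.
\end{theorem}

\begin{theorem}[Failure with variable coefficients]\label{th:var}
Let $\partial\Omega$ be smooth, $y_0=0$, $x_0\in\Omega$, and
\[
f(t,x,y)=y^2-\tfrac9{10}\bigl(t-T+\delta-|x-x_0|^2\bigr)^6y^3 .
\]
For every sufficiently small $\delta>0$, there is a renormalized emv solution whose $y$-marginal is not concentrated on the solution $y^*=0$.
\end{theorem}

\section{Proof of Theorem \ref{th:pos}}\label{sec:pos}

Let $\mu$ be an emv solution. Set $e=y-y^*$, $\zeta=(\zeta_0,\bar\zeta)=z-Dy^*$ and $g_k=f^{(k)}(y^*)/k!$. Define
\[
g=f(y)-f(y^*)=\sum_{k=1}^dg_ke^k,\qquad G=\sum_{k=1}^d\frac{g_ke^{k+1}}{k+1},\qquad S=g-g_1e,
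\]
and the following functions of time:
\[
N=\int_\Omega\av{e^2},\qquad K=\int_\Omega\av{|\bar\zeta|^2},\qquad J=\int_\Omega\av{\zeta_0^2},\qquad I=\int_\Omega\av G-\frac K2 .
\]
Thus $-I$ is the energy of $\mu$ relative to $y^*$.

\begin{proposition}[Relative identities]\label{prop:rel}
The functions $N$, $K$ and $I$ are absolutely continuous on $[0,T]$ and vanish at $t=0$. Almost everywhere,
\begin{gather}
|N'|\le2\sqrt{NJ},\qquad \frac12N'=\int_\Omega\av{eg}-K,\label{eq:N}\\
I'=J+\int_\Omega\partial_ty^*\av S .\label{eq:I}
\end{gather}
The statements about $N$, including \eqref{eq:N}, hold for every measure solution.
\end{proposition}
\begin{proof}
See Appendix \ref{app:rel}.
\end{proof}

\begin{remark}
If $d$ is odd and $c_d<0$, then $eg\le Ce^2$. In this case \eqref{eq:N} and Gr\"onwall's inequality give $N=0$ without \eqref{eq:diss}. This is the mechanism of \cite{LFFHK}, and it gives the first row of the table.
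\end{remark}

The following lemma replaces the one-sided Lipschitz bound.

\begin{lemma}\label{lem:AR}
In each case of Theorem \ref{th:pos} there are $q>2$ and $c,C>0$ such that, for almost every $(t,x)$ and $\mu_{(t,x)}$-almost everywhere,
\begin{equation}\label{eq:AR}
eg-qG\ge c|S|-Ce^2 .
\end{equation}
\end{lemma}
\begin{proof}
The coefficients $g_k$ are bounded, $|S|\le C(e^2+|e|^d)$, and
\[
eg-qG=\sum_{k=1}^d\Bigl(1-\frac q{k+1}\Bigr)g_ke^{k+1}.
\]
Hence \eqref{eq:AR} holds on any bounded range of $e$ if $C$ is large, and only large $|e|$ matters.

If $d=2$, take $q=3$. Then $eg-qG$ and $S$ are both $O(e^2)$. If $d$ is odd, take $q=3$ when $c_d>0$ and $q=d+2$ when $c_d<0$. The leading term is then a positive multiple of $e^{d+1}$. This settles (i).

In case (ii), take $q=d+1$. The term of degree $d+1$ vanishes. Since $g_{d-1}=dc_d(y^*-y_c)$, the next term is $c_d(y_c-y^*)e^d\ge ce^d$.

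In case (iii), we may suppose that $d\ge4$ is even. Choose $L\ge\|y^*\|_\infty$ such that $f\ge0$ on $(-\infty,-L]$, and let $B(y)=(-L-y)_+^3$. By \eqref{eq:ibp}, and \eqref{eq:weak} with $\beta=B'$,
\[
\cL\av B=\av{B'f}-\av{B''|\bar z|^2}\le0 .
\]
Moreover $0\le\av B\le\av{e^2}^{1/2}\av{e^4}^{1/2}$, so $\av B$ vanishes on $\Sigma$ by \eqref{eq:data}. The weak maximum principle gives $\av B=0$. Thus $e$ is bounded below on the support of $\mu$. With $q=3$, the leading term is a positive multiple of $e^{d+1}$, and it dominates as $e\to+\infty$.
\end{proof}

\begin{lemma}
The function $N$ vanishes on $[0,T]$.
\end{lemma}
\begin{proof}
Let $\Pi=\int_\Omega\av{|S|}$ and $b(t)=\|\partial_ty^*(t,\cdot)\|_\infty$, so that $b\in L^2(0,T)$. By \eqref{eq:N}, \eqref{eq:I} and \eqref{eq:AR},
\begin{equation}\label{eq:two}
\frac12N'=qI+\Bigl(\frac q2-1\Bigr)K+\int_\Omega\av{eg-qG}\ge qI+c\Pi-CN,\qquad I'\ge J-b\Pi .
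\end{equation}
Suppose that $N\not\equiv0$, and let $t_0<T$ be the largest time such that $N=0$ on $[0,t_0]$. Then $I(t_0)=0$. For $t_0=0$ this is part of Proposition \ref{prop:rel}, and for $t_0>0$ it holds because $K=0$ on $[0,t_0]$ by \eqref{eq:N}. Translate time so that $t_0=0$, and set $A(t)=\int_0^tJ$. The inequality in \eqref{eq:N} gives
\begin{equation}\label{eq:NA}
N(t)\le tA(t).
\end{equation}

Fix $\eta>0$ with $q(1-\eta)>2$. The first inequality of \eqref{eq:two} gives $c\Pi\le\sqrt{NJ}+CN-qI$. Inserting this into the second and using Young's inequality, we find
\[
I'\ge\frac{qb}cI+(1-\eta)J-C(1+b^2)N .
\]
For small $t$ and $0\le s\le t$, the integrating factor $\exp(\frac qc\int_s^tb)$ lies in $[1,2]$. Hence, by \eqref{eq:NA},
\[
I(t)\ge(1-\eta)A(t)-CtA(t).
\]
Returning to \eqref{eq:two}, we obtain $q'>2$ and $t_1>0$ such that
\[
\tfrac12N'\ge q'A\qquad\text{a.e. on }(0,t_1).
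\]
In particular $N$ is nondecreasing there. By the choice of $t_0$, it is positive on $(0,t_1]$, and so is $A$ by \eqref{eq:NA}. Moreover,
\[
q'A\cdot\tfrac12N'\le(\tfrac12N')^2\le NA' .
\]
Therefore $A/N^{q'/2}$ is nondecreasing on $(0,t_1]$, and it stays bounded as $t\downarrow0$. But \eqref{eq:NA} gives $A/N^{q'/2}\ge N^{1-q'/2}/t\to\infty$, a contradiction.
\end{proof}

Since $N=0$, we have $e=0$ almost everywhere with respect to $\mu$. Then \eqref{eq:N} gives $K=0$, so $I=0$, and \eqref{eq:I} gives $J=0$. This proves Theorem \ref{th:pos}.\qed

\section{Proofs of Theorems \ref{th:nodiss}, \ref{th:even} and \ref{th:var}}\label{sec:neg}

\subsection{A common construction}

Each counterexample consists of an atom at a function $u$, together with a few \emph{blocks} of small mass spread over large values of $y$.

Let $\phi\in C^\infty(\overline Q)$ satisfy $\phi\le1$, and suppose that the closure of $Q_\phi=\{\phi>0\}$ does not meet $\Sigma$. On $Q_\phi$, set
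\[
\theta=1/\phi,\qquad H=\exp(-\theta).
\]

\begin{definition}[Blocks]
A block is a triple $(\eps,R,\tau)$. Its mass is $\eps=\chi H\theta^j$ and its length is $R=\kappa\theta^l$, where $j,l$ are integers, $\kappa\ne0$ is a constant, and $\chi\in C^\infty(\overline Q)$ is positive. Its profile $\tau$ is either the uniform density on $(0,1)$, or the probability density $\tau_*$ on $(0,\infty)$ proportional to $\exp(-\xi^{1/4}/2)$.
\end{definition}

Each derivative of $R$, or of a product $\eps R^k$, costs at most a factor $C\theta^2$. The constant does not depend on $\kappa$ or on constant factors in $\chi$. Functions bounded together with their derivatives by $C\theta^CH$ are extended by zero outside $Q_\phi$, which preserves their smoothness.

Let $\Theta(\xi)=\int_\xi^\infty\tau$ and $U(\xi)=\int_\xi^\infty\Theta$, so that $U+\xi\Theta=\int_\xi^\infty\xi'\tau(\xi')\ud\xi'$. Both profiles satisfy, where they are positive and for each $k\ge0$,
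\begin{equation}\label{eq:prof}
\Theta\le C(1+\xi)\tau,\qquad c(1+\xi)^k\Theta\le\int_\xi^\infty\xi'^k\tau\ud\xi'\le C(1+\xi)^k\Theta .
\end{equation}
For $\tau_*$ this follows from $\int_\xi^\infty\xi'^k\tau_*\sim8\xi^{k+3/4}\tau_*(\xi)$ as $\xi\to\infty$, which also gives $\tau_*\le C\Theta$. Integrals in $\xi$ are always taken over $\{\tau>0\}$.

Take finitely many blocks with $\sum_i\eps_i\le1$, and set
\begin{equation}\label{eq:P}
M_k=\sum_i\eps_iR_i^k\int\xi^k\tau_i\ud\xi,\qquad P(t,x,y)=\sum_{k\ge1}\frac{\partial_y^kf(t,x,y)}{k!}M_k-\cL M_1 .
\end{equation}
Let $u\in\cW\cap C^\infty((0,T]\times\Omega)$ solve \eqref{eq:u} with this $P$. In this section we write
\[
g(s)=f(\cdot,u+s)-\cL u=\sum_{k\ge0}g_ks^k,
\]
so that $g_0=-P(\cdot,u)$ and $g_k=\partial_y^kf(\cdot,u)/k!$ for $k\ge1$. For each block, define
\begin{align}
V&=(V_0,\bar V)=\xi\,DR+R\,\frac{D\eps}\eps\,\frac\Theta\tau,\notag\\
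\sigma^0&=\eps R\int_\xi^\infty g(R\xi')\tau(\xi')\ud\xi'-R\,\cL(\eps R)\,U-\eps R\,(\cL R)\,\xi\Theta-R^2\frac{|\nabla\eps|^2}\eps\frac{\Theta^2}\tau .\label{eq:sig0}
\end{align}

Finally, let $\sigma_i(t,x,\xi)$ and $\omega(t,x)$ be measurable functions with
\begin{equation}\label{eq:noise}
0\le\sigma_i\le C\theta^C(1+\xi)^C\eps_i\tau_i,\qquad0\le\omega\le C\theta^C .
\end{equation}
Outside $Q_\phi$, let $\mu_{(t,x)}=\delta_{(u,Du)}$. On $Q_\phi$, let $\mu_{(t,x)}$ be the following law. With probability $1-\sum_i\eps_i$, take $(y,z)=(u,Du)$. With probability $\eps_i$, draw $\xi$ with density $\tau_i$, draw two independent fair signs, and take
\begin{equation}\label{eq:mu}
y=u+R_i\xi,\qquad z=Du+V_i+\Bigl(\pm\sqrt\omega,\ \pm\sqrt{\sigma_i/(\eps_i\tau_i)},\ 0,\dots,0\Bigr).
\end{equation}

\begin{proposition}\label{prop:con}
This Young measure satisfies \eqref{eq:mom}, \eqref{eq:data}, and \eqref{eq:ibp} for all $\beta\in\cC$. It satisfies \eqref{eq:weak} for a given $\beta\in\cC$ provided that
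\begin{equation}\label{eq:match}
\sum_i\int\beta'(u+R_i\xi)(\sigma_i-\sigma_i^0)\ud\xi=0\qquad\text{on }Q_\phi .
\end{equation}
If \eqref{eq:match} holds for $\beta(y)=y$, then \eqref{eq:diss} holds provided that $\omega\sum_i\eps_i=\Xi$, where
\begin{equation}\label{eq:Xi}
\Xi=\sum_{k\ge0}\Bigl[\Bigl(\frac1{k+1}-\frac12\Bigr)g_k\,\partial_tM_{k+1}-\frac12(\partial_tg_k)M_{k+1}\Bigr]+\frac14\partial_t\cL M_2-\sum_i\eps_i\int V_{i,0}^2\tau_i\ud\xi .
\end{equation}
\end{proposition}
\begin{proof}
See Appendix \ref{app:con}.
\end{proof}

The task is therefore to make $\sigma_i$ and $\Xi$ nonnegative. By \eqref{eq:prof}, we have $|V|\le C\theta^2|R|(1+\xi)$ and
\begin{equation}\label{eq:sigest}
\sigma^0=\eps R\int_\xi^\infty g(R\xi')\tau\ud\xi'+O\bigl(\theta^4\eps R^2(1+\xi)\Theta\bigr).
\end{equation}
The last two terms of \eqref{eq:Xi} are $O(\theta^6\sum_i\eps_iR_i^2)$. If $f$ has constant coefficients, $u$ and $\cL u$ are bounded, and $|R|\ge1$, then \eqref{eq:prof} and \eqref{eq:sigest} give
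\begin{equation}\label{eq:sigmain}
\sigma^0=c_d\,\eps R^{d+1}\Bigl(1+O\bigl(\theta^4/|R|\bigr)\Bigr)\int_\xi^\infty\xi'^d\tau\ud\xi' .
\end{equation}

\subsection{Proof of Theorem \ref{th:nodiss}}

If $d$ is odd, approximate $\hat y-y_0$ uniformly by a function in $C_c^\infty((0,T]\times\Omega)$. We may thus assume in all cases that $\hat y\in\cW$ and that $h=\cL\hat y-f(\hat y)$ is bounded.

Fix $p>n+2$. Choose $\phi\in C_c^\infty(Q)$ with $0\le\phi\le1$, and positive functions $\chi_\pm\in C^\infty(\overline Q)$, such that $\chi_\pm H$ is close in $L^p(Q)$ to the positive or negative part $h_\pm$ of $h$. This is possible by taking $\phi=1$ outside a set of small measure. For a large constant $\Lambda$, use the uniform blocks
\[
R_\pm=\pm\Lambda\theta^5,\qquad\eps_\pm=\frac{d+1}{c_d}\,\chi_\pm H\,|R_\pm|^{-d}.
\]
If $d$ is even, then $h_-=0$ and we omit the minus block.

We have $c_dM_d=(\chi_+-\chi_-)H$, with $\chi_-$ omitted for even $d$. The functions $M_1,\dots,M_{d-1}$ and $\cL M_1$ are $O(1/\Lambda)$, uniformly on $Q$. Thus $P=(\chi_+-\chi_-)H+O(1/\Lambda)$ for bounded $y$. Lemma \ref{lem:stab} gives a solution $u$ of \eqref{eq:u}, as close to $\hat y$ as we wish, with $u$ and $\cL u$ bounded independently of $\Lambda$.

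For each block that we use, $R^{d+1}>0$ and $\theta^4/|R|\le1/\Lambda$. By \eqref{eq:sigmain} and \eqref{eq:prof}, the choice $\sigma_\pm=\sigma_\pm^0$, $\omega=0$ satisfies \eqref{eq:noise} for large $\Lambda$. Then \eqref{eq:match} holds for every $\beta$, so $\mu$ is a renormalized measure solution. Its $y$-marginal is not a Dirac mass on $Q_\phi$, and $\av{|y-u|^{d-1}}=O(1/\Lambda)$.\qed

\subsection{Proof of Theorem \ref{th:even}}

In even degree, a block with $R<0$ has $\sigma^0<0$. The next lemma will allow us to move this negative quantity to a distant positive block without changing its moments. It is a quantitative form of the classical fact that every real sequence is the moment sequence of a signed measure on a half-line \cite{Stieltjes,Boas}.

\begin{lemma}\label{lem:st}
Let $\nu$ be a signed measure on $[-\ell,\ell]$, $\ell\le1$, with total mass zero and total variation $\|\nu\|$. There is a function $\tilde\sigma$ on $(0,\infty)$, obtained by integrating a fixed kernel against $\nu$, such that $|\tilde\sigma|\le C\ell\|\nu\|\tau_*$ and $\int p\ud\nu=\int_0^\infty p\,\tilde\sigma\ud\xi$ for every polynomial $p$.
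\end{lemma}
\begin{proof}
The function $\Phi(s)=\exp(-(2-s)^{1/4})$, with the principal branch, is holomorphic on $\mathbb C\setminus[2,\infty)$. It satisfies $|\Phi(s)|\le\exp(-|2-s|^{1/4}/\sqrt2)$. Apply Cauchy's formula to $p\Phi$ on a contour around the cut. For $a\in[-1,1]$ this gives
\[
p(a)=\int_2^\infty p(\xi)\Psi(a,\xi)\ud\xi,\qquad\Psi(a,\xi)=\frac{\operatorname{Im}\Phi(\xi+i0)}{\pi\,\Phi(a)\,(\xi-a)} .
\]
Here $|\Psi|+|\partial_a\Psi|\le C\tau_*(\xi)$. Set $\tilde\sigma(\xi)=\int\Psi(a,\xi)\ud\nu(a)$ for $\xi>2$, and $\tilde\sigma=0$ otherwise. Since $\nu$ has mass zero, we may subtract $\Psi(0,\xi)$ under the integral, which yields the bound.
\end{proof}

By continuity there is $x_0\in\Omega$ with $b_0:=d(y^*(T,x_0)-y_c)>0$. Since $(d-2)(d+1)<d(d-1)$, we can fix $\lambda$ with
\begin{equation}\label{eq:lam}
\frac{(d-2)(d+1)}{d(d-1)}\,b_0<\lambda<b_0 .
\end{equation}
For small $\delta>0$ and any $\Lambda\ge1$, let
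\[
\phi=t-T+\delta-|x-x_0|^2,\qquad\rho=\Lambda\theta^5 .
\]
On $Q_\phi$ we have $\theta\ge1/\delta$ and $\partial_t\theta=-\theta^2$. The constants in the estimates below do not depend on $\delta$ or $\Lambda$. We use three uniform blocks,
\[
(\eps_1,R_1)=(H\rho^{-d},\rho),\quad(\eps_2,R_2)=(H\rho^{-d},-\rho),\quad(\eps_3,R_3)=\Bigl(\tfrac{2(d+2)}{d+1}\lambda H\rho^{-d-1},-\rho\Bigr),
\]
and a fourth block $(\eps_4,R_4,\tau_4)=(H\rho^{-4d-5},\rho^4,\tau_*)$. Note that $\eps_4R_4^{d+1}=H/\rho$. The first two blocks cancel in odd moments, so
\begin{equation}\label{eq:Mk}
M_{d+1}=-\frac{2\lambda H}{d+1}+O(H/\rho),\qquad M_d=\frac{2H}{d+1}+O(H/\rho),\qquad M_k=O(H/\rho)\quad(1\le k<d).
\end{equation}
The same expansions hold if the fourth block is left out. Each remainder is a finite combination of terms $H\rho^{-j}$ with $j\ge1$, so its time derivative is $O(\theta^2H/\rho)$. Also $\partial_tH=\theta^2H$ and $\sum_i\eps_iR_i^2=O(H\rho^{-2})$, because $d\ge4$.

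\emph{Step 1: the atom.} As $\delta\to0$, the function $P$ tends to zero in $C^1$ on bounded sets, uniformly in $\Lambda$. Lemma \ref{lem:stab} with $\hat y=y^*$ gives solutions $u$ that tend to $y^*$ uniformly, and shows that $g_k$ and $\partial_tg_k$ are $O(1)$ on $Q_\phi$. We have $g_d=c_d$ and $g_{d-1}=c_db$, where $b=d(u-y_c)$ tends to $b_0$ uniformly on $Q_\phi$.

\emph{Step 2: the dissipation identity.} Inserting \eqref{eq:Mk} into \eqref{eq:Xi} gives
\[
\Xi=\frac{c_d}{d+1}\,\theta^2H\Bigl[\frac{d-1}{d+1}\lambda-\frac{d-2}d\,b\Bigr]+O(H).
\]
By the left inequality of \eqref{eq:lam}, $\Xi$ is positive for small $\delta$. Hence $\omega=\Xi/\sum_i\eps_i$ satisfies \eqref{eq:noise}.

\emph{Step 3: the polynomial test functions.} By \eqref{eq:sigest} and \eqref{eq:Mk},
\[
m:=\sum_{i=1}^3\int\sigma_i^0\ud\xi=\frac{2c_d}{d+1}(b-\lambda)H+O(H/\rho).
\]
By the right inequality of \eqref{eq:lam}, $m$ is positive for small $\delta$. Set $\sigma_1=m$ on $(0,1)$ and $\sigma_2=\sigma_3=0$.

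Let $\nu$ be the sum, over $i\le3$, of the images of $(\sigma_i^0-\sigma_i)\ud\xi$ under the maps $\xi\mapsto R_i\xi/R_4$. This measure has mass zero and is supported in $[-\rho^{-3},\rho^{-3}]$. By \eqref{eq:sigmain}, $\|\nu\|\le CH\rho$. Lemma \ref{lem:st} therefore gives a function $\tilde\sigma$ with the same moments as $\nu$ and
\[
|\tilde\sigma|\le CH\rho^{-2}\tau_* .
\]
On the other hand, \eqref{eq:sigmain} and \eqref{eq:prof} give $\sigma_4^0\ge cH\rho^{-1}\tau_*$. Thus $\sigma_4=\sigma_4^0+\tilde\sigma$ is nonnegative for small $\delta$. For fixed $\Lambda$, all the $\sigma_i$ satisfy \eqref{eq:noise}. If $\beta$ is a polynomial, then so is $a\mapsto\beta'(u+R_4a)$, and \eqref{eq:match} follows from the equality of moments.

By Proposition \ref{prop:con}, $\mu$ is an emv solution that satisfies \eqref{eq:weak} for all polynomials. Finally,
\[
\av{(y-u)^{d+2}}=M_{d+2}\ge c\Lambda^2H,
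\]
and $u$ is bounded independently of $\Lambda$. We fix $\delta$ and let $\Lambda\to\infty$.\qed

\subsection{Proof of Theorem \ref{th:var}}

Take again $\phi=t-T+\delta-|x-x_0|^2$, and use a single uniform block with $R=\theta^6$ and $\eps=HR^{-2}$. Then $M_k=HR^{k-2}/(k+1)$, and $f=y^2-\frac9{10R}y^3$ on $Q_\phi$. As $\delta\to0$, $P$ tends to zero in $C^1$ on bounded sets, while $f$ stays bounded in $C^1$ there. Lemma \ref{lem:stab} with $\hat y=0$ gives $u$, with $u$ and $\partial_tu$ bounded on $Q_\phi$ independently of $\delta$. We have
\[
g_3=-\frac9{10R},\qquad g_2=1+O(1/R),\qquad\partial_tg_2,\ \partial_tg_3=O(\theta/R),
\]
and $g_0$, $g_1$ and their time derivatives are $O(1)$. It follows that $g(R\xi)=R^2(\xi^2-\frac9{10}\xi^3)+O(R)$ for $0<\xi<1$. Since $\int_\xi^1(\xi'^2-\frac9{10}\xi'^3)\ud\xi'\ge\Theta/30$, estimate \eqref{eq:sigest} gives
\[
\sigma^0\ge\eps R^3\,\Theta\,\bigl(\tfrac1{30}-C\theta^{-2}\bigr).
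\]
The leading terms of \eqref{eq:Xi} are those with $k=2$ and $k=3$, and they give
\[
\Xi=\theta^2HR\Bigl[-\frac1{24}+\frac9{200}+O(1/\theta)\Bigr]=\theta^2HR\Bigl[\frac1{300}+O(1/\theta)\Bigr].
\]
Both quantities are nonnegative for small $\delta$, because $\theta\ge1/\delta$. With $\sigma=\sigma^0$ and $\omega=\Xi/\eps$, Proposition \ref{prop:con} yields a renormalized emv solution. Its $y$-marginal is not a Dirac mass on $Q_\phi$.\qed

\section{Relation to occupation measure relaxations}\label{sec:occ}

The linear programs of \cite{KHL,control} and \cite[Section 6]{LFFHK} involve a measure $\hat\mu$ on $\overline Q\times\mathbf Y\times\mathbf Z$ and a boundary measure $\hat\mu_\partial$. Their constraints are the weak forms of \eqref{eq:ibp} and \eqref{eq:weak}, and in \cite{LFFHK} also of \eqref{eq:diss}, with test functions that need not vanish on $\partial Q$. They also prescribe the initial and boundary values and the $(t,x)$-marginal of $\hat\mu_\partial$.

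\begin{proposition}\label{prop:occ}
Each Young measure constructed in Section \ref{sec:neg} extends to a pair $(\hat\mu,\hat\mu_\partial)$ with finite moments of all orders, for $\mathbf Y=\R$ and $\mathbf Z=\R^{1+n}$. The pair has the prescribed data and marginals. It satisfies the version with boundary terms of each identity \eqref{eq:ibp}--\eqref{eq:diss} that was established for the Young measure.
\end{proposition}
\begin{proof}
Let $\ud\hat\mu=\ud\mu_{(t,x)}\ud x\ud t$. The variable $z_0$ occurs in no boundary term, so we set it to zero on $\partial Q$. On $\Sigma$, take the surface measure times the Dirac mass at $(y,\bar z)=(u,\nabla u)$. On $\{T\}\times\Omega$, take the law of $(y,\bar z)$ given by the construction at $t=T$.

By Appendix \ref{app:con}, each quantity that is differentiated in \eqref{eq:ibp}--\eqref{eq:diss} is the corresponding expression in $u\in\cW$ plus a contribution of the blocks. This contribution is $C^1$ up to $t=T$ and vanishes near $\Sigma$. Green's formula therefore produces exactly the boundary terms defined by $\hat\mu_\partial$. For \eqref{eq:diss}, we also use that $t\mapsto\int_\Omega|\nabla u|^2$ is absolutely continuous on $[0,T]$.
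\end{proof}

For polynomial data, the counterexamples are thus feasible at every order of the corresponding moment-SOS hierarchy on $\mathbf Y=\R$, $\mathbf Z=\R^{1+n}$. In particular, in Theorem \ref{th:even} no order gives a finite upper bound for $\int_Qy^{d+2}$.

\begin{corollary}\label{cor:zero}
Let Assumption \ref{as:reg} hold, let $d\ge3$ be odd, and let $c_d>0$. On $\mathbf Y=\R$, $\mathbf Z=\R^{1+n}$, with test functions $\beta\in\cC$ and without the dissipation identity, the infimum of $\int y^2\ud\hat\mu$ is zero.
\end{corollary}
\begin{proof}
Apply Theorem \ref{th:nodiss} and Proposition \ref{prop:occ} to $\hat y(t,x)=\exp(-kt)y_0(x)$. Then let $\eta\to0$ and $k\to\infty$.
\end{proof}

The linear program \cite[(5)]{control} is stated on these sets, for a boundary control $v$ and the cost $\frac12\int y^2$ plus a positive multiple of $\int v^2$. Suppose that its cubic coefficient is positive, that $v=0$ is admissible, and that $y_0\in C^2([0,1])$ vanishes at both ends. After a rescaling of time, Corollary \ref{cor:zero} shows that its value is zero, when the test functions and their derivatives have polynomial growth. The true optimal cost is positive if $y_0\ne0$, since bounded controls keep the state close to $y_0$ in the interior for a short time.

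\begin{remark}[Large compact sets]
A relaxation of fixed order involves finitely many integrals. By the Richter--Tchakaloff theorem \cite{BT}, they can be reproduced by nonnegative measures with finitely many atoms. Each counterexample therefore remains feasible, at any fixed order, on all sufficiently large boxes $\mathbf Y\times\mathbf Z$. For instance, in Corollary \ref{cor:zero} with polynomial data, the lower bound of any fixed order tends to zero as the boxes grow. The convergence that follows from \cite{LFFHK} on compact sets cannot be uniform in their size for this formulation.
\end{remark}

\section{Conclusion}\label{sec:concl}

For a polynomial reaction term with constant coefficients and measures with finite moments, the compact state set of \cite{LFFHK} can be removed in odd degree and in degree two. Except in the dissipative case, it is the dissipation identity that makes this possible. In higher even degree, polynomial test functions suffice below the mean of the roots of $f$, and do not suffice when the solution ends above it. With variable coefficients, even renormalized emv solutions may fail to concentrate.

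Two questions are left open. In even degree, we have not treated a solution that reaches $y_c$ but satisfies $y^*(T,\cdot)\le y_c$. Also, Theorem \ref{th:pos} is a statement about measures, and we have not proved that the semidefinite relaxations converge on noncompact sets. The compactification used for ordinary differential equations in \cite{SHKK} may be useful there.

\appendix

\section{Proof of Lemma \ref{lem:stab}}\label{app:stab}

Let $\pi$ be the projection of $\R$ onto $[-L,L]$. The equation $\cL u=f(\cdot,\pi u)+P(\cdot,\pi u)$ has a bounded and globally Lipschitz nonlinearity. It therefore has a solution $u\in\cW$ with $u=y_0$ on $\Sigma$. The difference $v=u-\hat y$ vanishes on $\Sigma$ and solves
\[
\cL v=av+P(\cdot,\pi u)-h,
\]
where $|a|\le\sup_{Q\times[-L,L]}|\partial_yf|$. The $L^p$ estimate for linear parabolic equations \cite[Chapter IV]{LSU} and the embedding into $C(\overline Q)$ give $\|v\|_\infty\le C\eta\le1$. Hence $\pi u=u$.

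The right-hand side of \eqref{eq:u} is bounded, so interior estimates bound $u$ in a H\"older norm. The interior Schauder estimates then bound $\partial_tu$, and their iteration gives smoothness.\qed

\section{Proof of Proposition \ref{prop:rel}}\label{app:rel}

Let $p(y,a)$ be a polynomial. By \eqref{eq:ibp} and the product rule, $\av{p(y,y^*)}$ belongs to $H^1(Q)\cap C(\overline Q)$, and
\begin{equation}\label{eq:chain}
D\av{p(y,y^*)}=\av{\partial_yp\,z}+\av{\partial_ap}Dy^* .
\end{equation}
In particular, $w=\av{e^2}$ satisfies $Dw=2\av{e\zeta}$. It vanishes on $\Sigma$ by \eqref{eq:data}. Thus $N$ is absolutely continuous, $N(0)=0$, and $|N'|\le2\sqrt{NJ}$. By the Cauchy--Schwarz inequality, $\av{eg}$ and $\av G$ also vanish on $\Sigma$.

\emph{The identity for $N$.} Set $m_1=\av y$ and $m_2=\av{y^2}$. By \eqref{eq:ibp} and \eqref{eq:weak},
\[
\cL m_1=\av f,\qquad\cL m_2=2\av{yf}-2\av{|\bar z|^2}.
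\]
The time derivatives and Laplacians of $m_1$ and $y^*$ lie in $L^2(Q)$. We may therefore apply the product rule to $w=m_2-2y^*m_1+(y^*)^2$ and obtain, as in \cite[Lemma 1]{LFFHK},
\begin{equation}\label{eq:w}
\cL w=2\av{eg}-2\av{|\bar\zeta|^2}.
\end{equation}
It remains to check that there is no flux through $\partial\Omega$. For $\eta>0$ we have $|\nabla\sqrt{w+\eta}|\le\av{|\bar\zeta|^2}^{1/2}$. Letting $\eta\to0$ in $\sqrt{w+\eta}-\sqrt\eta$ shows that $\sqrt w\in L^2(0,T;H^1_0(\Omega))$. Let $\varrho$ be the distance to $\partial\Omega$. Hardy's inequality on Lipschitz domains gives $\sqrt w/\varrho\in L^2(Q)$. Test \eqref{eq:w} in space with $\chi_j=\min\{1,(j\varrho-1)_+\}$. Then
\[
\int_Q|\nabla\chi_j\cdot\nabla w|\le4\int_{Q\cap\{\varrho\le2/j\}}\frac{\sqrt w}\varrho\,\av{|\bar\zeta|^2}^{1/2}\longrightarrow0\qquad(j\to\infty).
\]
This proves \eqref{eq:N}, without using \eqref{eq:diss}.

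\emph{The identity for $I$.} Let $v_1,v_2\in H^1(0,T;L^2(\Omega))\cap L^2(0,T;H_0^1(\Omega))$ have Laplacians in $L^2(Q)$. Mollification in time shows that
\begin{equation}\label{eq:grad}
\frac{\mathrm d}{\mathrm dt}\int_\Omega\nabla v_1\cdot\nabla v_2=-\int_\Omega(\partial_tv_1\,\Delta v_2+\partial_tv_2\,\Delta v_1)
\end{equation}
in the sense of distributions. We have
\[
K=\int_\Omega\bigl(\av{|\bar z|^2}-2\nabla m_1\cdot\nabla y^*+|\nabla y^*|^2\bigr),\qquad\Delta m_1=\av{z_0-f},\qquad\Delta y^*=\partial_ty^*-f(y^*).
\]
Apply \eqref{eq:diss} to the first term of $K$ and \eqref{eq:grad} to the other two. This gives
\[
\frac12K'=-\int_\Omega\bigl\langle(z_0-\partial_ty^*)\bigl(z_0-f(y)-\partial_ty^*+f(y^*)\bigr)\bigr\rangle=-J+\int_\Omega\av{\zeta_0g}.
\]
The right-hand side is integrable, so $K$ has an absolutely continuous representative on $[0,T]$. By \eqref{eq:chain}, $\partial_t\av G=\av{\zeta_0g}+\partial_ty^*\av S$. Subtracting the two identities proves \eqref{eq:I}.

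\emph{The initial value.} Identity \eqref{eq:diss} does not prescribe $K(0)$. However, \eqref{eq:N} and $N\ge0$ give
\[
0\le\frac1t\int_0^tK\le\frac1t\int_0^t\!\!\int_\Omega\av{eg}.
\]
The right-hand side tends to zero as $t\downarrow0$, since $\av{eg}$ is continuous and vanishes on $\Sigma$. Hence $K(0)=0$, and then $I(0)=0$.\qed

\section{Proof of Proposition \ref{prop:con}}\label{app:con}

On a block, $|y|+|z|\le C\theta^C(1+\xi)^C$, while the mass is at most $C\theta^CH$ and the profile has finite moments. Together with $u\in\cW$, this gives \eqref{eq:mom}. Near $\Sigma$ we have $\mu=\delta_{(u,Du)}$, which gives \eqref{eq:data}. The block terms below, and those of their derivatives that we use, are $O(\theta^CH)$. It thus suffices to compute on $Q_\phi$. We omit the block index and write $Y=u+R\xi$.

\emph{Integration by parts.} For $\beta\in\cC$,
\[
\av\beta=\beta(u)+\sum\eps\int\bigl(\beta(Y)-\beta(u)\bigr)\tau\ud\xi,\qquad\int\bigl(\beta(Y)-\beta(u)\bigr)\tau\ud\xi=R\int\beta'(Y)\Theta\ud\xi .
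\]
Differentiating the first formula and using the second gives
\[
D\av\beta=\Bigl(1-\sum\eps\Bigr)\beta'(u)Du+\sum\int\beta'(Y)\bigl(\eps\tau\,DY+R\,\Theta\,D\eps\bigr)\ud\xi=\av{\beta'z}.
\]
This is \eqref{eq:ibp}.

\emph{The PDE.} Let $B'=\beta$. By \eqref{eq:ibp}, identity \eqref{eq:weak} says that
\[
\mathcal R:=\cL\av B+\av{\beta'|\bar z|^2}-\av{\beta f}
\]
vanishes. Write $\av B=B(u)+\sum\eps\Gamma$, where $\Gamma=\int(B(Y)-B(u))\tau\ud\xi=R\int\beta(Y)\Theta\ud\xi$. We use the following formulas:
\begin{align*}
\cL(\eps\Gamma)&=\eps\cL\Gamma+\Gamma\cL\eps-2\nabla\eps\cdot\nabla\Gamma,\\
\cL\Gamma&=\int\bigl(\beta(Y)\cL Y-\beta'(Y)|\nabla Y|^2\bigr)\tau\ud\xi-\cL B(u),\\
\nabla\Gamma&=\int\bigl(\beta(Y)\nabla R+R\beta'(Y)\nabla Y\bigr)\Theta\ud\xi .
\end{align*}
The contribution of a block to $\av{\beta'|\bar z|^2}$ is
\[
\int\beta'(Y)\Bigl(\eps\tau|\nabla Y|^2+2R\Theta\,\nabla\eps\cdot\nabla Y+R^2\frac{|\nabla\eps|^2}\eps\frac{\Theta^2}\tau+\sigma\Bigr)\ud\xi .
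\]
All terms containing $\nabla u$ or $\nabla Y$ cancel, and we are left with
\[
\mathcal R=\Bigl(1-\sum\eps\Bigr)\beta(u)\bigl(\cL u-f(\cdot,u)\bigr)+\sum\int\beta(Y)\gamma\ud\xi+\sum\int\beta'(Y)\Bigl(R^2\frac{|\nabla\eps|^2}\eps\frac{\Theta^2}\tau+\sigma\Bigr)\ud\xi,
\]
where
\[
\gamma=-\eps\tau g(R\xi)+\eps(\cL R)\xi\tau+(R\cL\eps-2\nabla\eps\cdot\nabla R)\Theta .
\]
For $\beta=1$ this equals $\cL u+\cL M_1-\av f$, which is zero by \eqref{eq:u} and \eqref{eq:P}. We may therefore replace $\beta$ by $\beta-\beta(u)$ in the first two terms of $\mathcal R$. Next,
\begin{align*}
\int\bigl(\beta(Y)-\beta(u)\bigr)\gamma\ud\xi&=R\int\beta'(Y)\Bigl(\int_\xi^\infty\gamma\ud\xi'\Bigr)\ud\xi,\\
\int_\xi^\infty\gamma\ud\xi'&=-\eps\int_\xi^\infty g(R\xi')\tau\ud\xi'+\eps(\cL R)\xi\Theta+\cL(\eps R)U .
\end{align*}
Comparing with \eqref{eq:sig0} gives $\mathcal R=\sum\int\beta'(Y)(\sigma-\sigma^0)\ud\xi$, as claimed.

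\emph{The dissipation identity.} Let $s=y-u$, $\zeta=z-Du$ and $W=\av{|\bar\zeta|^2}$. From \eqref{eq:mu},
\[
\av{s^k\zeta}=\frac{DM_{k+1}}{k+1},\qquad\av{\zeta_0^2}=\sum\eps\int V_0^2\tau\ud\xi+\omega\sum\eps .
\]
If \eqref{eq:match} holds for $\beta(y)=y$, then $W=\sum\int(\eps\tau|\bar V|^2+\sigma^0)\ud\xi$. Using $\int U=\int\xi\Theta=\frac12\int\xi^2\tau$, we find
\[
W=\sum_{k\ge0}g_kM_{k+1}-\tfrac12\cL M_2 .
\]
In particular $W$ is smooth. Since $\av{|\bar z|^2}=|\nabla u|^2+2\nabla u\cdot\nabla M_1+W$, formula \eqref{eq:grad} shows that the left-hand side of \eqref{eq:diss} equals
\[
\int_\Omega\Bigl[\partial_tu\,\bigl(\cL u+\cL M_1-\av f\bigr)+\av{\zeta_0^2}-\av{\zeta_0g(s)}+\tfrac12\partial_tW\Bigr]\ud x .
\]
The first term vanishes. By the preceding formulas and \eqref{eq:Xi}, the other three add up to $\omega\sum\eps-\Xi$.\qed

\end{document}
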